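# Competitive Online Algorithms for Heterogeneous Generator Fleets in Microgrids: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A microgrid operator must decide online which local generators to run and how much energy to buy from the grid. For identical fast-responding generators the optimal deterministic competitive ratio is 3, and Menati, Chau and Chen showed that this guarantee survives when the capacities differ. We ask which other differences between generators can be tolerated. A generator is described by its capacity, startup cost, sunk cost and incremental cost, with a heat recovery efficiency common to the fleet. We prove that if at most one of these four parameters varies, the optimal worst-case ratio is exactly 3 for deterministic algorithms and exactly 2 for randomized ones, for any number $N$ of generators. If any two vary, both ratios are unbounded in $N$, and the deterministic one is $\Omega(\log N)$. The classification holds for every fixed prediction window, the worst case being taken over fleets and inputs. The main positive case is that of unequal startup costs, where assigning generators to fixed demand layers is suboptimal even offline. We replace the layers by hysteresis relays. The relays also show that, on a fixed fleet with one varying parameter, an exact prediction window of size $w$ gives ratio $1+O(1/w)$.

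## 1 Introduction

Local generators can supply a microgrid more cheaply than the external grid, but starting them is costly and the net demand is hard to predict. Competitive online algorithms offer guarantees that need no model of this demand. For identical fast-responding generators, the algorithm CHASE of Lu et al. [2] has ratio $3-2\alpha$, where $\alpha\in(0,1]$ compares the cost of local energy with the highest external price. Menati, Chau and Chen [1] improved its use of predictions and extended the guarantee to generators of different capacities. Both works cut the demand into layers and give each layer to one generator.

Generators also differ in what they cost to start, to keep on, and to load. This raises a question: *which kinds of heterogeneity preserve a constant competitive ratio?*

Layering does not answer it. Take two generators that differ only in their startup costs $\beta_1<\beta_2$, and suppose that the number of running generators must follow the sequence $1,0,1,2,1,2$. Either assignment of generators to layers pays $2\beta_1+2\beta_2$. One can pay $3\beta_1+\beta_2$ instead, by letting the expensive generator take over the base load once it has started.

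We answer the question for the four parameters above, in the fast-responding model of [1]. The contributions are as follows.

1. For fleets in which at most one parameter varies, we give a deterministic algorithm with ratio $3-2\alpha$ and a randomized algorithm with ratio $2-\alpha$. Neither needs predictions. For unequal startup costs, the closest earlier guarantee grows linearly with the number of distinct costs [9].

2. For the same fleets, we show that receding horizon control (RHC) with a specified tie-breaking rule has ratio $1+O(1/w)$, given $w$ slots of exact prediction. The coefficient of $1/w$ is the one in the bound of [1], evaluated at the largest ratio of startup cost to sunk cost and at the smallest incremental cost.

3. For each of the six pairs of parameters, we show that the worst-case ratio grows without bound with the fleet size, even with randomization and any fixed window. To our knowledge, such a bound was known only for the pair of startup and sunk costs [8]. The hard fleets depend on the window size, and their parameters span many orders of magnitude.

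## 2 Related Work

Lu et al. [2] proved that $\min\{3-2\alpha,1/\alpha\}$ is the optimal deterministic ratio for identical generators without prediction. Hajiesmaili et al. [3] studied randomization and interval predictions. The model closest to ours is that of [1], where the capacities vary and all costs are common.

Data center right-sizing has a similar structure. For identical servers the optimal ratios are 3 and, with randomization, 2 [4, 5, 6, 7]. For $d$ server types, Albers and Quedenfeld gave a $(2d+1+\epsilon)$-competitive algorithm [9]. They also proved a deterministic lower bound of $2d$, using types whose startup and running costs vary in opposite directions [8]. Lin et al. [10] showed that RHC has ratio $1+O(1/w)$ for identical, divisible servers, and that it can fail to benefit from prediction for heterogeneous ones.

| Reference | What varies | Deterministic ratio | Randomized ratio |
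|---|---|---|---|
| [2], [6] | nothing | 3 | 2 |
| [1] | capacity | at most 3 | not studied |
| [8] | startup and running costs | $2d$ | at most $1.59d$ without dominated types |
| This work | any one parameter | 3 | 2 |
| This work | any two parameters | unbounded | unbounded |

*Table 1: Worst-case ratios. References [6] and [8] use the data center model.*

Several of our tools come from elsewhere. Relays are the elements of the Preisach model of hysteresis [12]. Xu et al. [11] related the cheapest-first use of battery segments to the depths of charge cycles, and our offline reduction is a discrete counterpart of that relation. The deterministic algorithm applies to relays the pay-then-move principle of metrical task systems [13], and the randomized one uses regularization [14]. Our analysis of RHC follows the averaging argument of [10]. The lower bounds embed online interval hitting [15] and a tree version of Meyerson's parking permit instances [16] in a single scalar demand.

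## 3 Scheduling Problem for a Heterogeneous Fleet

### 3.1 System Model

**Demand and external supply.** The input in slot $t=1,\dots,T$ is $\sigma(t)=(a(t),h(t),p(t))$. Here $a(t)\ge0$ is the net electricity demand, $h(t)\ge0$ is the heat demand, and $p(t)\in[0,p_{\max}]$ is the grid price. External heat costs $c_g\ge0$ per unit.

**Generators.** Generator $n\in\{1,\dots,N\}$ has capacity $L_n>0$, startup cost $\beta_n>0$, sunk cost $c_{m,n}>0$ per slot, and incremental cost $c_{o,n}\ge0$ per unit of output. Each unit of output also supplies $\eta\ge0$ units of heat. There are no ramping limits or minimum on/off periods. Put
$$P=p_{\max}+\eta c_g,\qquad \alpha=\min_n\frac{c_{o,n}+c_{m,n}/L_n}{P}.$$
We assume $\alpha\le1$, since otherwise no generator is ever useful. We write $z^+=\max\{z,0\}$ and $z^-=(-z)^+$.

### 3.2 Problem Formulation

With total local output $u$, the external supply costs $E_t(u)=p(t)(a(t)-u)+c_g(h(t)-\eta u)^+$. Running the set $S$ of generators in slot $t$ therefore costs
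$$\psi_t(S)=\sum_{n\in S}c_{m,n}+\min\Big\{\sum_{n\in S}c_{o,n}u_n+E_t\Big(\sum_{n\in S}u_n\Big):\ 0\le u_n\le L_n,\ \sum_{n\in S}u_n\le a(t)\Big\}.$$
We call the second term the *dispatch cost*. A schedule starts from $S(0)=\emptyset$ and pays
$$\mathrm{Cost}=\sum_{t=1}^T\Big(\psi_t(S(t))+\sum_{n\in S(t)\setminus S(t-1)}\beta_n\Big).$$
Let $\mathrm{OPT}$ be the minimum cost. An online algorithm with window $w$ knows the system parameters and chooses $S(t)$ from $\sigma(1),\dots,\sigma(t+w)$. It has ratio $c$ if its expected cost is at most $c\cdot\mathrm{OPT}$ on every fixed input.

For $H\subseteq\{L,\beta,c_m,c_o\}$, an *$H$-fleet* is a fleet whose generators agree in all parameters outside $H$. Let $\mathsf{CR}_{\rm det}(H,N,w)$ be the supremum, over systems with an $H$-fleet of at most $N$ generators, of the best deterministic ratio with window $w$. Define $\mathsf{CR}_{\rm rand}(H,N,w)$ likewise.

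**Theorem 1.** *For every $w\ge0$ the following hold, with absolute implied constants.*

| $H$ | $\mathsf{CR}_{\rm det}(H,N,w)$ | $\mathsf{CR}_{\rm rand}(H,N,w)$ |
|---|---|---|
| at most one parameter | $3$ | $2$ |
| any two of $L,c_m,c_o$ | $\Omega(\log N)$ | $\Omega(\log N)$ |
| $\{\beta,L\}$ or $\{\beta,c_o\}$ | $\Omega(\log N)$ | $\Omega(\log\log N)$ |
| $\{\beta,c_m\}$ | $\Omega(N)$ | $\Omega(\log N)$ |

*In particular, each ratio is bounded in $N$ if and only if $|H|\le1$.*

## 4 Structure of the Offline Solution

In Sections 4–6 at most one parameter varies. We number the generators so that $L_n$ is nonincreasing and the three costs are nondecreasing. Define
$$f_t(k)=\psi_t(\{1,\dots,k\}),\qquad \varphi_t(k)=f_t(k)-\min f_t,\qquad \delta_j(t)=f_t(j-1)-f_t(j).$$

**Lemma 1.** *The function $f_t$ is convex on $\{0,\dots,N\}$ and satisfies $\min f_t\ge\alpha f_t(0)$. Moreover $\psi_t(S)\ge f_t(|S|)$, with equality if only $\beta$ varies.*

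*Proof.* See Appendix A. ∎

The running cost is thus governed by the *count* $k(t)=|S(t)|$. We next express the startup cost in terms of counts.

**Definition 1.** A *relay* is a pair $e=(i,j)$ with $1\le i\le j\le N$. Its weight is
$$m_e=\beta_{j-i+1}-\beta_{j-i}\ge0,\qquad\text{where }\beta_0=0.$$
A *state* $x$ gives each relay a value 1 (on) or 0 (off). It *fits* the count $k$ if $x_{ij}=1$ whenever $j\le k$ and $x_{ij}=0$ whenever $i>k$.

Given a count sequence $k=(k(t))$, its *lazy states* start at $x(0)=0$ and change a relay only when this is needed to fit $k(t)$. Let $B(k)$ be the total weight of their switch-ons. Every other sequence of fitting states that starts at 0 switches each relay on at least as often. Put
$$F(k)=\sum_t f_t(k(t))+B(k).$$

Write $(i,j)\le(i',j')$ if $i\le i'$ and $j\le j'$. A vector $x$ is *ordered* if $x_e\ge x_{e'}$ whenever $e\le e'$. Lazy states are ordered, by induction on $t$. An ordered state satisfies $x_{ii}\ge x_{ij}\ge x_{jj}$, so it fits the count $\sum_jx_{jj}$.

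**Theorem 2.** *Suppose that at most one parameter varies. Every schedule with count sequence $k$ costs at least $F(k)$, and every count sequence $k$ can be implemented online at cost $F(k)$. Hence $\mathrm{OPT}=\min_kF(k)$.*

*Sketch of Proof.* With equal startup costs, run generators $1,\dots,k(t)$. Otherwise use the *cheapest-first rule*: to raise the count, start the lowest-numbered generator that is off, and to lower it, stop the lowest-numbered generator that is on. Each start then costs exactly the weight of the relays that are forced on. Appendix A has the details. ∎

## 5 Online Algorithms Based on Relays

### 5.1 Intuitions

A relay behaves like a single generator with startup cost $m_e$, but it has no demand layer of its own. We must therefore decide which relays should receive the excess cost $\varphi_t(k)$.

Suppose that the count $k$ is too small. Raising it requires the relays $(i,k+1)$ to be on. If the offline solution has any of them off, its count is at most $k$, and it suffers at least the same excess. So the excess can be credited to these relays, and the count can rise once they are paid for. A count that is too large is treated symmetrically.

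### 5.2 Algorithm Description

The deterministic algorithm RELAY keeps the count $k$, its lazy state, and a *fill* $D_e\in[0,m_e]$ for each relay. All are initially zero. A relay is *full* if $D_e=m_e$ and *empty* if $D_e=0$.

**Algorithm 1: RELAY in slot $t$.** Set $s=0$. While $s<\varphi_t(k)$, perform the applicable step.

1. If $k$ is below every minimizer of $f_t$, raise the fills of the off relays $(i,k+1)$ in any order, adding each increase to $s$. Stop when all are full or $s=\varphi_t(k)$. If still $s<\varphi_t(k)$, switch them on and increase $k$ by one.
2. If $k$ is above every minimizer of $f_t$, lower the fills of the on relays $(k,j)$ in any order, adding each decrease to $s$. Stop when all are empty or $s=\varphi_t(k)$. If still $s<\varphi_t(k)$, switch them off and decrease $k$ by one.

Output $k(t)=k$.

Within a slot the count moves in one direction, and it stops at the nearest minimizer at the latest.

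The randomized algorithm keeps a point $\pi(t)$ in the polytope $\mathcal P$ of ordered vectors with entries in $[0,1]$. It starts with $\pi(0)=0$ and draws a single uniform $\xi\in(0,1)$.

**Algorithm 2: rRELAY in slot $t$.** Independently of $\xi$, choose
$$\pi(t)\in\arg\min_{\pi\in\mathcal P}\ \frac12\sum_em_e\big(\pi_e-\pi_e(t-1)\big)^2-\sum_j\delta_j(t)\pi_{jj}.\tag{1}$$
Output $k(t)=|\{j:\pi_{jj}(t)>\xi\}|$.

To use predictions, we apply RHC to the counts. It keeps a planned count sequence $y^t$, starting with $y^0=0$.

**Algorithm 3: RHC($w$) in slot $t$.** Consider the count sequences that agree with $y^{t-1}$ before slot $t$ and vanish after slot $t+w$. Let $y^t$ be the pointwise largest minimizer of $F$ among them. Output $k(t)=y^t(t)$.

Inputs after slot $t+w$ add only a constant to this objective. Appendix C shows that the largest minimizer exists. All three algorithms implement their counts as in Theorem 2.

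## 6 Performance Analysis

### 6.1 Competitive Ratio Without Prediction

Both RELAY and rRELAY are analyzed through the following lower bound on the offline cost. Put $M=\sum_t\min f_t$.

**Lemma 2.** *Let $D_e(t)\in[0,m_e]$ with $D_e(0)=0$. Put $g_e(t)=D_e(t)-D_e(t-1)$ and $U=\sum_{t,e}g_e(t)^+$. Suppose that, for every $t$ and every ordered state $x$ with count $k$,*
$$\sum_e\big(g_e(t)^+(1-x_e)+g_e(t)^-x_e\big)\le\varphi_t(k).\tag{2}$$
*Then $M+U\le\mathrm{OPT}$ and $U\le(1-\alpha)\mathrm{OPT}$.*

**Theorem 3.** *If at most one parameter varies, RELAY has ratio $3-2\alpha$ and rRELAY has ratio $2-\alpha$.*

*Sketch of Proof.* The fills of RELAY satisfy (2), and its cost is at most $M+3U$. For rRELAY the quantities $D_e=m_e\pi_e$ satisfy (2). Its expected running cost is at most $\mathrm{OPT}$, and its expected startup cost is at most $U$. Both the lemma and the theorem are proved in Appendix B. ∎

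### 6.2 Competitive Ratio With Prediction

**Theorem 4.** *If at most one parameter varies, RHC($w$) has ratio*
$$1+\Big(1-\frac{\min_nc_{o,n}}{P}\Big)\frac{\max_n(\beta_n/c_{m,n})}{w+1}.$$

*Proof.* See Appendix C. ∎

For comparison, the bound of [1] for common costs expands as $1+(1-c_o/P+o(1))\beta/(wc_m)$ when $w\to\infty$. Theorem 4 retains this leading term under unequal startup costs, with $\beta$ replaced by the largest one.

## 7 Lower Bounds on the Competitive Ratio

All the constructions have $\eta=c_g=0$, no heat demand, and a constant price. We begin with two standard facts, adapted from [2, 6, 7] and proved in Appendix D.

**Lemma 3.** *Suppose that, on some $H$-fleet with $\eta=c_g=0$, every algorithm with $w=0$ has ratio at least $c$. For any integers $R>w$, there is an $H$-fleet of the same size on which every algorithm with window $w$ has ratio at least $(1-w/R)c$. This holds both for deterministic and for randomized algorithms.*

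**Lemma 4.** *For every $\epsilon>0$ there is a single-generator system on which, with $w=0$, no deterministic algorithm has ratio $3-\epsilon$ and no randomized algorithm has ratio $2-\epsilon$.*

The next two theorems cover the six pairs.

**Theorem 5.** *Let $H$ consist of two of $L,c_m,c_o$, and let $d\ge1$. There is an $H$-fleet of $2^d$ generators on which every randomized algorithm with $w=0$ has ratio at least $d/8$.*

*Sketch of Proof.* For each interval of generator indices, we construct a demand level and a duration that are served cheaply by any one generator in the interval, and expensively by every set that avoids it. The adversary repeatedly halves the interval at random. See Appendix E. ∎

**Theorem 6.** *Let $H$ be $\{\beta,L\}$ or $\{\beta,c_o\}$, and let $w=0$.*

*(a) For each $d\ge1$, there is an $H$-fleet of fewer than $4^{d+1}$ generators on which every deterministic algorithm has ratio at least $(d+1)/9$.*

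*(b) For each $s\ge2$ and $d=2^{s-1}$, there is an $H$-fleet of fewer than $s^{d+1}$ generators on which every randomized algorithm has ratio at least $s/28$.*

*For $H=\{\beta,c_m\}$, both bounds hold with $d+1$ generators.*

*Sketch of Proof.* The generators are the nodes of a tree. Startup costs increase rapidly in postorder, while capacity or incremental cost worsens in preorder. A suitable demand saturates all generators that are cheaper to start than a given leaf, and the remainder can be served cheaply only by an ancestor of that leaf. This allows parking permit arguments even when all sunk costs are equal. See Appendix F. ∎

*Proof of Theorem 1.* Theorem 3 gives the upper bounds. Lemma 4 and Theorems 5 and 6 give the lower bounds for $w=0$, on taking the largest $d$ or $s$ that $N$ allows. Lemma 3 with $R\to\infty$ extends them to every $w$. Finally, enlarging $H$ cannot decrease either ratio. ∎

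## 8 Conclusion and Future Work

For fast-responding generators with a common heat recovery efficiency, any one of capacity, startup cost, sunk cost and incremental cost may vary without changing the optimal worst-case ratios 3 and 2. Any two of them together make these ratios unbounded.

We have not determined the exact growth rates in the unbounded cases, nor the optimal dependence on $w$ for a given fleet. It would also be useful to extend the relay structure to generators with minimum on/off periods.

## A Proofs of Lemma 1 and Theorem 2

### A.1 Proof of Lemma 1

Let $C(u)$ be the incremental cost of producing $u$ by filling the generators in numerical order. This is the cheapest way to produce $u$, and $C$ is convex. Hence
$$G(z)=\min\{C(u)+E_t(u):0\le u\le\min\{z,a(t)\}\}$$
is convex and nonincreasing. We have
$$f_t(k)=\sum_{n\le k}c_{m,n}+G(L_1+\dots+L_k).$$
The first term is convex in $k$ and the argument of $G$ is concave in $k$, so $f_t$ is convex.

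A dispatch with total output $u$ has sunk and incremental costs of at least $\alpha Pu$ in total, and $Pu\ge E_t(0)-E_t(u)$. Its running cost is therefore at least
$$\alpha(E_t(0)-E_t(u))+E_t(u)\ge\alpha E_t(0)=\alpha f_t(0).$$

Finally, generator $i$ is at least as good in every parameter as the $i$-th lowest-numbered member of $S$. Thus $\psi_t(S)\ge f_t(|S|)$. If only $\beta$ varies, $\psi_t(S)$ depends only on $|S|$. ∎

### A.2 Proof of Theorem 2

For a set $S$, put $z_n=|S\cap\{n,\dots,N\}|$. Define a state $x^S$ by letting the relay $(i,i+n-1)$ be on exactly when $i\le z_n$. Since $|S|-n+1\le z_n\le|S|$, this state fits $|S|$.

Starting generator $g$ raises each of $z_1,\dots,z_g$ by one. It therefore switches on relays of total weight $\sum_{n\le g}(\beta_n-\beta_{n-1})=\beta_g$. Stopping a generator switches no relay on. So the startup cost of a schedule is at least the switch-on weight of the states $x^{S(t)}$, which is at least $B(k)$. Together with Lemma 1, this gives $\mathrm{Cost}\ge F(k)$.

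If the startup costs are equal, then $B(k)=\beta\sum_t(k(t)-k(t-1))^+$, and the sets $\{1,\dots,k(t)\}$ attain $F(k)$.

Otherwise only $\beta$ varies. Apply the cheapest-first rule one generator at a time, and let $k$ be the current count.

- When the rule starts $g$, the generators $1,\dots,g-1$ are on, so $z_n=k-n+1$ for $n\le g$. The relays switched on are $(k-n+2,k+1)$ for $n\le g$. Every count above $k$ forces them on.
- When the rule stops $g$, the generators $1,\dots,g-1$ are off, so $z_n=k$ for $n\le g$. The relays switched off are $(k,k+n-1)$ for $n\le g$. Every count below $k$ forces them off.

Thus the states $x^{S(t)}$ are the lazy states, and the startup cost equals $B(k)$. ∎

## B Proofs of Lemma 2 and Theorem 3

Let $k^*$ minimize $F$, and let $x^*(t)$ be its lazy states.

### B.1 Proof of Lemma 2

On a maximal interval of slots with $x^*_e(t)=1$, the sum of $g_e(t)$ telescopes to at most $m_e$. Therefore
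$$\sum_{t,e}g_e(t)x_e^*(t)\le B(k^*).\tag{3}$$
This inequality does not use (2).

Now use the identity $g^+=g^+(1-x)+g^-x+gx$. By (2) and (3),
$$U\le\sum_t\varphi_t(k^*(t))+B(k^*)=\mathrm{OPT}-M.$$
Taking $x=0$ in (2) gives $U\le\sum_t\varphi_t(0)$. Lemma 1 gives $\alpha\varphi_t(0)\le(1-\alpha)\min f_t$, so $\alpha U\le(1-\alpha)M$. Hence $U\le(1-\alpha)(M+U)\le(1-\alpha)\mathrm{OPT}$. ∎

### B.2 Proof of Theorem 3 for RELAY

We first check (2) for a state $x$ that fits a count $k'$. Suppose that the algorithm raises fills in slot $t$. If it raises no fill with $x_e=0$, the left side of (2) is zero. Otherwise, let $k$ be the last count at which it raises such a fill. The relay concerned has the form $(i,k+1)$, so $k'\le k$. The left side of (2) is at most the value of $s$ after that step, which is at most $\varphi_t(k)$. Since $k$ lies below the minimizers, convexity gives $\varphi_t(k)\le\varphi_t(k')$.

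If the algorithm lowers fills, use the last count $k$ at which it lowers a fill with $x_e=1$. That relay has the form $(k,j)$, so $k'\ge k$, and the same argument applies.

At the end of slot $t$ we have $\varphi_t(k(t))\le s=\sum_e|g_e(t)|$. The fills start at zero and stay nonnegative, so their total decrease is at most $U$. The running cost is thus at most $M+2U$.

A relay starts empty, is switched on only when full, and is switched off only when empty. The startup cost is thus at most $U$. By Lemma 2,
$$\mathrm{Cost}\le M+3U\le\mathrm{OPT}+2U\le(3-2\alpha)\mathrm{OPT}.\qquad∎$$

### B.3 Proof of Theorem 3 for rRELAY

Put $D_e(t)=m_e\pi_e(t)$. The state whose on relays are those with $\pi_e(t)>\xi$ is ordered and fits $k(t)$. Consequently,
$$\mathbb E\,B(k)\le U,\qquad \mathbb E f_t(k(t))=f_t(0)-\sum_j\delta_j(t)\pi_{jj}(t).$$

**Step 1: the running cost.** Since $x^*(t)\in\mathcal P$, first-order optimality in (1) gives
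$$\mathbb Ef_t(k(t))-f_t(k^*(t))=\sum_j\delta_j(t)\big(x^*_{jj}(t)-\pi_{jj}(t)\big)\le\sum_eg_e(t)\big(x_e^*(t)-\pi_e(t)\big).$$
Also $g_e(t)\pi_e(t)\ge\frac12m_e(\pi_e(t)^2-\pi_e(t-1)^2)$, and these lower bounds have a nonnegative sum over $t$. Summing and using (3), we get
$$\mathbb E\sum_tf_t(k(t))\le\sum_tf_t(k^*(t))+B(k^*)=\mathrm{OPT}.$$

**Step 2: condition (2).** Fix $t$ and an ordered state $x$ with count $k$. Let
$$Z=\{e:x_e=0,\ \pi_e(t)>\pi_e(t-1)\}.$$
Suppose that $e\in Z$, $e\le e'$ and $\pi_{e'}(t)=\pi_e(t)$. Then $x_{e'}=0$ and $\pi_{e'}(t)>\pi_e(t-1)\ge\pi_{e'}(t-1)$, so $e'\in Z$. Moreover $\pi(t)$ is positive on $Z$. We may therefore lower all coordinates in $Z$ by the same small amount and remain in $\mathcal P$. Optimality in (1) yields
$$\sum_eg_e(t)^+(1-x_e)=\sum_{e\in Z}g_e(t)\le\sum_{(j,j)\in Z}\delta_j(t)\le\sum_{j>k}\delta_j(t)^+.$$
Symmetrically, we may raise the coordinates in $\{e:x_e=1,\ \pi_e(t)<\pi_e(t-1)\}$, which gives
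$$\sum_eg_e(t)^-x_e\le\sum_{j\le k}\delta_j(t)^-.$$
Since $f_t$ is convex, the two right sides add up to $\varphi_t(k)$. So (2) holds, and Lemma 2 gives
$$\mathbb E\,\mathrm{Cost}\le\mathrm{OPT}+U\le(2-\alpha)\mathrm{OPT}.\qquad∎$$

## C Proof of Theorem 4

Write $\vee$ and $\wedge$ for the pointwise maximum and minimum. If $x,x'$ are the lazy states of $y,y'$, then $x\vee x'$ fits $y\vee y'$ and $x\wedge x'$ fits $y\wedge y'$. The function $(u,v)\mapsto(u-v)^+$ is submodular, and the running cost is separable over slots. Hence
$$F(y\vee y')+F(y\wedge y')\le F(y)+F(y').\tag{4}$$
In particular, the minimizers in Algorithm 3 are closed under $\vee$, so a largest one exists. The executed sequence is $k=y^T$.

**Step 1: lower bounds on the plans.** Suppose that $F(y')\le F(y^t\wedge y')$ and that $y^t\vee y'$ is feasible in step $t$. By (4), $y^t\vee y'$ is then also a minimizer in step $t$, so $y'\le y^t$.

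For $t\ge2$ this applies to $y'=y^{t-1}$, because $y^t\wedge y^{t-1}$ is feasible in step $t-1$. Thus the plans increase. It also applies to $y'=v_I$, a minimizer of $F$ among the sequences supported in an interval $I\subseteq[t,t+w]$. Hence $v_I\le k$ for every interval $I$ of at most $w+1$ slots.

**Step 2: lowering a plan does not help.** We claim that $F(y^t)\le F(y^t\wedge z)$ for every count sequence $z$. This is clear for $t=0$. The sequence $y^{t-1}\vee(y^t\wedge z)$ lies between $y^{t-1}$ and $y^t$, so it is feasible in step $t$. By (4) and induction,
$$F(y^t)\le F\big(y^{t-1}\vee(y^t\wedge z)\big)\le F(y^t\wedge z)+F(y^{t-1})-F(y^{t-1}\wedge z)\le F(y^t\wedge z).$$

**Step 3: averaging.** Let $S^*$ be an optimal schedule with counts $k^*$. Cut the horizon after each slot $t<T$ in one residue class modulo $w+1$, and let $I$ range over the resulting intervals. Steps 1 and 2, followed by (4), give
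$$F(k)\le F\Big(\bigvee_Iv_I\Big)\le F(0)+\sum_I\big(F(v_I)-F(0)\big)\le F(0)+\sum_I\big(F(k^*\mathbf 1_I)-F(0)\big).$$
By Theorem 2, the last expression is at most $\mathrm{OPT}$ plus the cost of restarting $S^*(t)$ after each cut $t$. Averaging over the residue classes,
$$F(k)\le\mathrm{OPT}+\frac1{w+1}\sum_t\sum_{n\in S^*(t)}\beta_n\le\mathrm{OPT}+\frac{\max_n(\beta_n/c_{m,n})}{w+1}\,C_m,$$
where $C_m$ is the total sunk cost of $S^*$.

Let $C_o$ be its total incremental cost and $Y$ its total output, and put $\rho=\min_nc_{o,n}/P$. Since $S^*$ costs no more than using no generator, $C_m+C_o\le PY$. Hence $C_o\ge\rho PY\ge\rho(C_m+C_o)$, and so
$$C_m\le(1-\rho)(C_m+C_o)\le(1-\rho)\mathrm{OPT}.\qquad∎$$

## D Proofs of Lemmas 3 and 4

### D.1 Proof of Lemma 3

Divide all sunk costs, incremental costs and prices by $R$, and repeat every input slot $R$ times. This does not increase $\mathrm{OPT}$.

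Take an algorithm with window $w$ for the new system. Its decisions in the first $R-w$ copies of slot $t$ depend only on the original input up to $t$. In the original slot $t$, use the set with the smallest $\psi_t$ among these $R-w$ decisions. This defines an algorithm with window 0.

Its running cost is at most $R/(R-w)$ times that of the given algorithm. Its startup cost is no larger, because its sets form a subsequence of the given algorithm's sets. ∎

### D.2 Proof of Lemma 4

Take $L=\beta=1$, $c_o=0$, $c_m=\varepsilon^2$ and $p=\varepsilon+\varepsilon^2$, with $\varepsilon$ small. Put $\zeta=\sqrt\varepsilon$. Demands will be 0 or 1.

Let $D_0=0$. Obtain $D_t$ from $D_{t-1}$ by adding $\varepsilon$ if $a(t)=1$, subtracting $\varepsilon^2$ if $a(t)=0$, and truncating to $[0,1]$. Put $\theta_t=\zeta+(1-2\zeta)D_t$. Let $x_t$ be the probability that the generator is on in slot $t$, and set $a(t)=1$ exactly when $x_{t-1}\le\theta_{t-1}$. This input does not depend on the algorithm's random choices.

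Let $A$ be the expected cost, $A_s$ its startup part, and $n_i$ the number of slots with demand $i$. Since $\sum_t|x_t-x_{t-1}|\le2A$,
$$(1+2\varepsilon)A\ge A_s+Q,\qquad Q=\sum_{a(t)=1}\varepsilon(1-x_{t-1})+\sum_{a(t)=0}\varepsilon^2x_{t-1}.$$
Here $Q\ge\zeta(\varepsilon n_1+\varepsilon^2n_0)$, so $A\to\infty$ as $T\to\infty$.

For a deterministic algorithm, $Q=\varepsilon n_1+\varepsilon^2n_0$. Consider the three schedules "always off", "always on" and "on exactly when $a(t)=1$". Their costs add up to at most $(1+3\varepsilon)Q+A_s+2$. Thus $3\,\mathrm{OPT}\le(1+3\varepsilon)(1+2\varepsilon)A+2$.

For a randomized algorithm, put $V=\sum_t(D_t-D_{t-1})^+$. In the two-state dynamic program, $1-D_t$ is the extra offline cost of having the generator on after slot $t$. The optimum increases by $\varepsilon^2+D_t-D_{t-1}$ in a slot with demand 1, and by zero otherwise. Hence
$$\mathrm{OPT}=V+\varepsilon^2n_1\le V+\zeta Q.$$
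Next, since $D_{t-1}(D_t-D_{t-1})\le(D_t^2-D_{t-1}^2)/2$,
$$Q\ge V-\sum_t\theta_{t-1}(D_t-D_{t-1})\ge V-1.$$
Over each completed run of demand 1, the value $x_t$ rises by more than $\theta_t$ does. So $A_s\ge(1-2\zeta)V-1$. Altogether,
$$\mathrm{OPT}\le\frac{(1+2\varepsilon)A+2}{2-2\zeta}+\zeta(1+2\varepsilon)A.$$
In both cases, let $T\to\infty$ and then $\varepsilon\to0$. ∎

## E Proof of Theorem 5

Let $N=2^d$ and $K=4d$. Set the common startup cost and the price to $\beta=p=K^{2N+1}$. For an interval $J=[l,r]$ of generator indices, define a demand $a_J$ and a scale $\rho_J$ as follows.

| $H$ | $L_n$ | $c_{m,n}$ | $c_{o,n}$ | $a_J$ | $\rho_J$ |
|---|---|---|---|---|---|
| $\{L,c_m\}$ | $K^n$ | $K^n$ | $0$ | $K^l$ | $K^r$ |
| $\{c_m,c_o\}$ | $K^{2N}$ | $K^n$ | $K^{-n}$ | $K^{l+r}$ | $K^r$ |
| $\{L,c_o\}$ | $K^n$ | $1$ | $K^n$ | $K^l$ | $K^{l+r}$ |

At demand $a_J$, every $n\in J$ has $\psi_t(\{n\})\le2\rho_J$. We claim that $\psi_t(S)\ge K\rho_J/2$ whenever $S\cap J=\emptyset$. Note that $\sum_{n<l}K^n\le K^l/2$.

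- In the first row, either $S$ contains some $n>r$ and pays sunk cost at least $K^{r+1}$, or at least half of the demand is bought from the grid.
- In the second row, either $S$ contains some $n>r$, or every unit of demand costs at least $K^{1-l}$. Both cases cost at least $K^{r+1}$.
- In the third row, at least half of the demand costs at least $K^{r+1}$ per unit.

Let $J_0=[1,N]$. For $i=1,\dots,d$, let $J_i$ be the lower or upper half of $J_{i-1}$, chosen by a fair coin. Stage $i$ presents the demand $a_{J_i}$ for $\beta/(K\rho_{J_i})$ slots, which is an integer. Pad the input with zero demand to a fixed length. Using only the generator in $J_d$ gives
$$\mathrm{OPT}\le\beta+2d\beta/K=3\beta/2.$$

Fix the algorithm's random choices. Call stage $i$ *prepared* if, before it begins, the algorithm has at some time started a generator in each half of $J_{i-1}$. A prepared stage implies a start in $J_{i-1}\setminus J_i$. These sets are disjoint, so there are at most $\mathrm{Cost}/\beta$ prepared stages.

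In an unprepared stage, with conditional probability at least $1/2$, no generator of $J_i$ has been started before. The algorithm then either starts one during the stage or pays at least $\beta/2$ in running cost. So the expected number of unprepared stages is at most $4\,\mathbb E\,\mathrm{Cost}/\beta$.

It follows that $\mathbb E\,\mathrm{Cost}\ge d\beta/5$. Averaging over the algorithm's random choices, its ratio is at least $2d/15\ge d/8$. ∎

## F Proof of Theorem 6

### F.1 The Fleets

Fix $s\ge2$ and $d\ge1$, and put $\varepsilon=1/(4s(d+1))$. The generators are the nodes of a rooted tree of height $d$, and each node $v$ has a rate $\gamma_v$.

- For $\{\beta,L\}$ and $\{\beta,c_o\}$, take the complete $s$-ary tree with $\gamma_v=1$.
- For $\{\beta,c_m\}$, take a path, with $\gamma_v=s^{-i}$ at height $i$.

In both cases, the rates of the children of a non-leaf $v$ sum to $s\gamma_v$. Number the nodes $1,\dots,N$ in postorder, and let $\mathrm{pre}(v)\in\{1,\dots,N\}$ be the preorder position of $v$. Set
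$$\tau_v=K^v,\qquad\beta_v=\gamma_v\tau_v,\qquad c_{m,v}=\gamma_v/N,\qquad p=2^N\beta_N.$$
Here $K$ is a multiple of $2s$ so large that, with $\beta_0=0$,
$$3Ns^d\beta_{v-1}\le\varepsilon\beta_v\quad\text{for all }v.\tag{5}$$

We count a node among its own ancestors. For each leaf $\ell$ we construct a demand $a_\ell$ with two properties.

**(R1)** If $S$ contains no ancestor of $\ell$, its dispatch cost is at least $\beta_\ell$.

**(R2)** If $S$ contains an ancestor of $\ell$ and all of $1,\dots,\ell-1$, its dispatch cost is at most $N\beta_{\ell-1}$.

The nodes with $\mathrm{pre}(v)\le\mathrm{pre}(\ell)$ are exactly the ancestors of $\ell$ together with $1,\dots,\ell-1$. We use this fact in the second and third cases.

**Case $\{\beta,c_m\}$.** Take $L=1$, $c_o=0$ and $a_\ell=1$. Every node is an ancestor of the only leaf, so both properties hold.

**Case $\{\beta,L\}$.** Take $c_o=0$, $L_v=2^{-\mathrm{pre}(v)}$ and $a_\ell=L_1+\dots+L_\ell$. The nodes after $\ell$ in preorder have total capacity $L_\ell-2^{-N}$. Without an ancestor, at least $2^{-N}$ units come from the grid, which gives (R1). Every ancestor has capacity at least $L_\ell$, which gives (R2).

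**Case $\{\beta,c_o\}$.** Take $L=1$ and $a_\ell=\ell$. Let $c_{o,v}$ be the largest startup cost of a leaf strictly before $v$ in preorder, or 0 if there is none. Without an ancestor, at least one unit comes from the grid or from nodes after $\ell$ in preorder. That unit costs at least $\beta_\ell$, which gives (R1). All other nodes have $c_{o,v}\le\beta_{\ell-1}$, which gives (R2).

### F.2 Blocks and Requests

A *round* consists of $N$ slots. A *block* of node $v$ consists of $2\tau_v$ consecutive rounds and has weight $\beta_v$. The horizon is one block of the root.

The second half of a block of a non-leaf $v$ is split into $s$ equal *steps*. For each child $u$ separately, each step is tiled by blocks of $u$, called its *sub-blocks*. This is possible because $2s$ divides $K$. The sub-blocks in one step have total weight
$$\sum_{u\text{ child of }v}\frac{\tau_v}{2s\tau_u}\,\beta_u=\frac{\beta_v}2.\tag{6}$$
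The words "above" and "contains" refer to this hierarchy of blocks.

A block of a leaf $\ell$ contains one potential *request*, of weight $\beta_\ell$. It is placed in the $\ell$-th slot of the first round of the block's second half, so different requests occupy different slots. If the request is issued, the demand in its slot is $a_\ell$. All other demands are zero. Let $W$ be the total weight of the issued requests.

A block of $v$ is *bought* in the first slot of its second half in which the algorithm has $v$ on, if there is such a slot. The algorithm then pays at least $\beta_v$ in sunk and startup costs for $v$ within the block. Indeed, $v$ is either on throughout the first half or started within the block.

An issued request is *missed* if no ancestor of its leaf is on in its slot. If it is not missed, some block containing it has been bought by that slot. Blocks of the same node are disjoint, so (R1) gives
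$$\mathrm{Cost}\ge\text{weight of bought blocks}+\text{weight of missed requests}.\tag{7}$$

Now suppose that a family $\mathcal F$ of blocks contains all issued requests. An offline schedule can run $v$ during the second half of each of its blocks in $\mathcal F$, at cost $2\beta_v$ per block. At each request to $\ell$, it also runs $1,\dots,\ell-1$ for one slot. By (R2), these extra generators and the dispatch cost at most $3N\beta_{\ell-1}\le\varepsilon\beta_\ell$. Therefore
$$\mathrm{OPT}\le2\,\mathrm{weight}(\mathcal F)+\varepsilon W.\tag{8}$$

### F.3 Deterministic Algorithms

Take $s=4$. Issue each potential request unless a block containing it was bought in an earlier slot.

Call a block *live* if no block above it was bought before its first slot. Let $W_i$ be the weight of the live blocks at height $i$. At each height, the live blocks contain all issued requests. By (8),
$$\mathrm{OPT}\le2\min_iW_i+\varepsilon W_0.$$

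We split the live blocks into three classes.

1. *Bought blocks, and leaf blocks whose request is missed.* By (7), they weigh at most $\mathrm{Cost}$.
2. *Other blocks during which some block above them is bought.* The slot in which a block of $v$ is bought lies in at most one block of each proper descendant of $v$. These blocks weigh at most $\sum_{u<v}\beta_u\le\beta_v$. So this class also weighs at most $\mathrm{Cost}$.
3. *The remaining blocks.* Neither such a block nor any block above it has been bought by the time it ends. It is not a leaf block, since its request would be issued and missed. All its sub-blocks are live, and by (6) they weigh twice as much as it does. So this class weighs at most $\frac12\sum_iW_i$.

Hence $\sum_iW_i\le4\,\mathrm{Cost}$. The root block is live, so $\mathrm{Cost}>0$, and
$$\mathrm{OPT}\le\Big(\frac8{d+1}+4\varepsilon\Big)\mathrm{Cost}\le\frac9{d+1}\,\mathrm{Cost}.$$
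This proves (a).

### F.4 Randomized Algorithms

Take $d=2^{s-1}$. Each non-leaf block runs its first step. At the beginning of each later step it tosses an independent fair coin, and it stops for good at the first failure. The number $G$ of steps that it runs satisfies
$$\Pr(G\ge i)=2^{1-i}\quad(1\le i\le s),\qquad\mathbb EG=2(1-2^{-s}),\qquad\Pr(G=s)=1/d.$$
The root block is *active*, and so is every sub-block in the first $G$ steps of an active block. Issue the requests of the active leaf blocks.

By (6) and induction, an active block of a node $v$ at height $i$ has expected issued weight $(1-2^{-s})^i\beta_v$. In particular,
$$\beta_N/2\le\mathbb EW\le\beta_N.$$

**Online cost.** Fix the algorithm's random choices. Consider a block of $v$ and a slot $t$ in its second half, and condition on all coins tossed by slot $t$. We claim that the block's issued requests in slots $t$ and later have expected weight at most $2\beta_v$.

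This is clear for a leaf. For a non-leaf, the sub-blocks in progress at $t$ contribute at most $s^d\sum_{u<v}\beta_u\le\beta_v$, by (5) and (6). A sub-block that begins after $t$ has tossed no coins, so if it is active it contributes at most its own weight in expectation. The $i$-th step after the current one is run with conditional probability at most $2^{-i}$. These later sub-blocks therefore contribute at most $(1+\sum_{i\ge1}2^{-i})\beta_v/2=\beta_v$. This proves the claim.

Whether a block is bought in slot $t$ is determined by the coins tossed by $t$. Summing the claim over blocks and slots, the issued requests that are not missed have expected weight at most twice that of the bought blocks. By (7),
$$\mathbb E\,\mathrm{Cost}\ge\mathbb EW/2\ge\beta_N/4.$$
The same bound holds after averaging over the algorithm's random choices.

**Offline cost.** Build $\mathcal F$ recursively from the root block. Take the current block if it is a leaf block or has $G=s$. Otherwise, recurse into its active sub-blocks.

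Let $r_i$ be the expected weight taken when this procedure starts at an active block of height $i$, divided by the weight of that block. Then $r_0=1$, and by (6),
$$r_i=\frac1d+\frac{\mathbb E[G\,\mathbf 1_{G<s}]}2\,r_{i-1}\le\frac1d+\Big(1-\frac s{2d}\Big)r_{i-1}.$$
Hence $r_d\le2/s+e^{-s/2}\le3/s$. By (8),
$$\mathbb E\,\mathrm{OPT}\le(6/s+\varepsilon)\beta_N\le7\beta_N/s.$$
Comparing the two expectations, every randomized algorithm has ratio at least $s/28$. This proves (b). ∎
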